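\documentclass[12pt]{article}

\usepackage[margin=1in, letterpaper]{geometry}
\usepackage{times}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{hyperref}
\usepackage[numbers]{natbib}

\title{On an Elementary Proof of the Universal Approximator Catastrophe Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\acc}{\operatorname{acc}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\maketitle

\begin{abstract}
Yao's Universal Approximator Catastrophe Theorem asserts that a useful universal approximator cannot avoid catastrophes: inputs at which a small perturbation causes a large change of output. The original statement is informal. We make it precise and prove it from first principles in about a page. Consider a model on $[0,1]^d$ with discrete answers, perturbations of at most $\delta$ in each coordinate, and a task on which the best constant answer has accuracy $p$.
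\begin{enumerate}
\item \textbf{Inevitability:} Every model with accuracy above $p$ has a whole ball of catastrophic inputs.
\item \textbf{Density Within Answers:} On average, at most a fraction $p^\delta$ of the inputs that produce the required answer are safe.
\item \textbf{Global Density:} On uniformly distributed inputs, the model is both correct and safe with probability at most $p^\delta$.
\end{enumerate}
The first claim follows from connectedness, and the other two from slicing the cube and applying the arithmetic--geometric mean inequality. The method also handles real-valued outputs. The exponent is optimal up to a constant factor. Global density needs hypotheses on the task, and we show that it is false without them.
\end{abstract}

\section{Introduction}

One would like a learned system to be both capable and insensitive to small changes of its input. The main theorem of Yao \cite[Theorem 3.2]{yao} says that these aims conflict: catastrophes are inevitable in any universal approximator that performs usefully on real-world tasks. The argument given there ends with the stronger conclusion that the catastrophes are dense. It appeals to Whitney's singularity theory, to the universal approximation theorem, and to the observed prevalence of adversarial examples.

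We use none of these. Our argument has three steps.
\begin{enumerate}
\item \textbf{Step 1: Connectedness.} A useful model gives more than one answer, so its answer changes somewhere.
\item \textbf{Step 2: The Cost of Safety.} To give an answer safely on a set of volume $v$, a model must give that answer on a set of volume at least $v^{1-\delta}$.
\item \textbf{Step 3: The Volume Budget.} All answers share a total volume of $1$. Since $v^{1-\delta}$ is much larger than $v$ when $v$ is small, a model with many rare answers is safe on little of the cube.
\end{enumerate}

The terms ``useful,'' ``real-world,'' and ``catastrophic'' have no formal definitions in \cite{yao}, so any proof must supply some. Section \ref{sec:setting} does this, following that paper's descriptions. Under these definitions we prove inevitability for every task and architecture, and density for tasks of high information. We do not prove that every useful model is catastrophic on most of its input space regardless of the task. That reading is false, as Section \ref{sec:examples} shows.

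\section{Related Work}

Rigorous theorems on unavoidable instability predate \cite{yao}. The closest to ours is that of Fawzi, Fawzi and Fawzi \cite{fawzi}, who showed for smoothly generated data that every classifier becomes more vulnerable as the number of equally likely classes grows. That phenomenon is theirs. Their proof, like the result of Shafahi et al.\ \cite{shafahi} for the cube, rests on the Gaussian isoperimetric inequality. Mahloujifar, Diochnos and Mahmoody \cite{mahloujifar} and Dohmatob \cite{dohmatob} use concentration and transportation inequalities. Dai and Gifford \cite{dai} use Harper's isoperimetric theorem for Hamming graphs. We borrow their idea of measuring the safe fraction of each class, which removes any assumption on the data.

Our volume lemma is the case of the Brunn--Minkowski inequality in which one set is the ambient cube, and its induction on slices follows the classical proof of the Pr\'ekopa--Leindler inequality \cite{gardner}. Pal, Sulam and Vidal \cite{pal} applied Brunn--Minkowski to the safe part of a class, and explained how concentrated data escape impossibility theorems. Vander Woude et al.\ \cite{woude} applied it to sup-norm enlargements of the parts of a partition.

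The simplification here is that this one easy case suffices for the catastrophe theorem. We prove it directly, so no isoperimetric or concentration theorem is imported and no tail estimate is needed. The earlier theorems also treat Euclidean or Hamming perturbations, and we do not claim to reprove them.

\section{The Catastrophe Theorem and Its Proof}

\subsection{A Precise Setting}
\label{sec:setting}

The input space is $Q=[0,1]^d$, with volume $\mu$ and the sup norm $\|\cdot\|$. Fix $\eps>0$ and $0<\delta<1$. A \emph{model} is a Borel map $f$ from $Q$ to a separable metric space of answers. We allow all such maps, so the results cover the members of any universal family.
\begin{itemize}
\item \textbf{Catastrophes.} The model is \emph{safe} at $x$ if $\dist(f(x),f(z))\le\eps$ for all $z\in Q$ with $\|z-x\|\le\delta$. Otherwise $x$ is \emph{catastrophic}. The \emph{catastrophe density} $\rho(f)$ is the volume of the catastrophic set. This formalizes the usage in \cite[Sections 3.3 and 3.4]{yao}.
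\item \textbf{Usefulness.} A \emph{task} is a random pair $(X,Y)$ consisting of an input and a required answer. The model is \emph{correct} when $\dist(f(X),Y)\le\eps$, and $\acc(f)$ is the probability of this event. Let $p$ be the supremum of the accuracies of constant models. We call $f$ \emph{useful} if $\acc(f)>p$.
\item \textbf{Information.} Real-world tasks are characterized in \cite[Sections 3.4 and 5.4.1]{yao} by high mutual information. We measure information by $I=\log(1/p)$. For discrete, equally likely answers determined by the input, $I$ equals the mutual information. Example \ref{ex:shannon} shows why mutual information will not do in general.
\end{itemize}

The catastrophic set is a projection of a Borel set, and such projections are Lebesgue measurable \cite{kechris}. Throughout, $S$ denotes a Borel set of safe points that omits only a null set of them.

In this section the answers are \emph{discrete}: they form a countable set, such as labels or strings, whose distinct elements are more than $\eps$ apart. Safety at $x$ then means that $f$ is constant within distance $\delta$ of $x$, and $p=\max_y\Pr(Y=y)$.

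\subsection{A Volume Bound by Slicing}

The idea is to compress the slices of a set by the factor $1-\delta$ and fill the freed space with copies of the largest slice.

\begin{lemma}[Cost of Safety]
\label{lem:cost}
Let $T,A\subseteq[0,1]^d$ be Borel sets such that $A$ contains every point of the cube within distance $\delta$ of a point of $T$. Then
\[ \mu(A)\ge\mu(T)^{1-\delta}. \]
\end{lemma}

\begin{proof}
We use induction on $d$. For $d=0$ the cube is one point of mass $1$, and the claim follows from $T\subseteq A$. Let $d\ge1$, and assume $\mu(T)>0$.
\begin{enumerate}
\item \textbf{Slice.} Let $t(u)$ and $a(u)$ be the $(d-1)$-dimensional volumes of the slices of $T$ and $A$ with last coordinate $u$. For $u,v\in[0,1]$, the number $(1-\delta)u+\delta v$ lies in $[0,1]$ and is within $\delta$ of $u$. The induction hypothesis therefore gives
\begin{equation}
\label{eq:slice}
a\bigl((1-\delta)u+\delta v\bigr)\ge t(u)^{1-\delta}.
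\end{equation}
\item \textbf{Integrate.} Fix $w\in[0,1]$. Move $(u,v)$ along the three segments
\[ (0,0)\to(w,0)\to(w,1)\to(1,1). \]
The argument of $a$ in \eqref{eq:slice} traverses $[0,1]$ exactly once, so Fubini's theorem gives
\[ \mu(A)=\int_0^1 a\ \ge\ (1-\delta)\int_0^1 t^{1-\delta}+\delta\,t(w)^{1-\delta}. \]
\item \textbf{Compare Means.} Let $M=\sup t>0$. Take the supremum over $w$, and use $t^{1-\delta}\ge t/M^{\delta}$. By the weighted arithmetic--geometric mean inequality,
\[ \mu(A)\ \ge\ \frac{(1-\delta)\mu(T)+\delta M}{M^\delta}\ \ge\ \mu(T)^{1-\delta}. \qedhere \]
\end{enumerate}
\end{proof}

\subsection{The Main Theorem}

For an answer $y$, let $A_y=f^{-1}(y)$ be its region and $S_y=S\cap A_y$ the safe part of that region. Its \emph{safe fraction} is $\sigma_y=\mu(S_y)/\mu(A_y)$, taken to be $0$ if $\mu(A_y)=0$.

\begin{theorem}[Universal Approximator Catastrophe Theorem, Precise Form]
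\label{thm:main}
The following hold for every task with discrete answers and every model $f$.
\begin{enumerate}
\item[(i)] If $f$ is useful, then some ball of radius $\delta/2$ in $Q$ consists entirely of catastrophic points.
\item[(ii)] The safe fraction of the required answer satisfies $\mathbb{E}\,\sigma_Y\le p^\delta=e^{-\delta I}$.
\item[(iii)] If $X$ has a density bounded by $B$, then
\[ \Pr(f\text{ is correct and safe at }X)\le B^{1-\delta}p^\delta. \]
In particular, $\rho(f)\ge\acc(f)-e^{-\delta I}$ when $X$ is uniform.
\end{enumerate}
\end{theorem}

\begin{proof}
We take the claims in order.
\begin{enumerate}
\item \textbf{Inevitability.} A useful model is not constant. Since $Q$ is connected, it is not locally constant either. Hence some ball of radius $\delta/2$ contains two points with different answers. Each point of this ball is within $\delta$ of both and disagrees with at least one.

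\item \textbf{Density Within Answers.} Every input within $\delta$ of a point of $S_y$ lies in $A_y$. By Lemma \ref{lem:cost},
\begin{equation}
\label{eq:cost}
\mu(S_y)^{1-\delta}\le\mu(A_y).
\end{equation}
Thus $\sigma_y\le\mu(S_y)^\delta\le\mu(A_y)^\delta$. Since $s\mapsto s^\delta$ is concave and $\sum_y\mu(A_y)=1$,
\[ \mathbb{E}\,\sigma_Y\le\Bigl(\sum_y\Pr(Y=y)\,\mu(A_y)\Bigr)^{\delta}\le p^\delta. \]

\item \textbf{Global Density.} The probability $g_y=\Pr(X\in S_y,\ Y=y)$ is at most $p$ and at most $B\mu(S_y)$. By \eqref{eq:cost},
\[ g_y\le p^\delta\bigl(B\mu(S_y)\bigr)^{1-\delta}\le B^{1-\delta}p^\delta\mu(A_y). \]
Summing over $y$ proves the bound. For uniform $X$ we have $B=1$ and $\acc(f)\le\rho(f)+\sum_y g_y$. \qedhere
\end{enumerate}
\end{proof}

\subsection{A Quantitative Consequence}

Rearranging part (iii) gives a rigorous counterpart of the ``Impossibility Sandwich'' of \cite{yao}, with the information of the task in place of the size of the network.

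\begin{corollary}[Information Limit for Safe Models]
If a model with discrete answers is correct and safe with probability at least $\gamma>0$ on uniform inputs, then $I\le\delta^{-1}\log(1/\gamma)$.
\end{corollary}

For example, take $\delta=1/32$. With $1000$ equally likely answers, no model is correct and safe on more than $81\%$ of uniform inputs. If the answer is a uniformly distributed string of $320$ bits, the limit is $2^{-10}$.

\section{Coverage of Other Inputs and Outputs}

The proof never examines how $f$ is computed, so individual architectures need no separate treatment. We instead extend the kinds of data and answers allowed.

\subsection{Data on Low-Dimensional Sets}

Following \cite{fawzi}, we can treat inputs without a density if they come from a Lipschitz generator.

\begin{corollary}[Generated Data]
Suppose that answers are discrete and $X=G(Z)$, where $Z$ is uniform on $[0,1]^n$ and $G:[0,1]^n\to Q$ is $\Lambda$-Lipschitz in the sup norms, with $\Lambda>\delta$. Then every model is correct and safe at $X$ with probability at most $p^{\delta/\Lambda}$.
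\end{corollary}

\begin{proof}
If $f$ is safe at $G(z)$ with radius $\delta$, then $f\circ G$ is safe at $z$ with radius $\delta/\Lambda$. Apply Theorem \ref{thm:main}(iii) to $f\circ G$ and the task $(Z,Y)$.
\end{proof}

\subsection{Real-Valued Answers}

A real-valued model can beat every constant while varying slowly. For instance, let $Y=X$ be uniform on $[0,1]^m$ and let $\eps=\delta<1/2$. The identity map is always correct and safe, although $p=(2\delta)^m$. Usefulness must therefore mean beating $p$ by some factor $K\ge(2\delta)^{-m}$. A factor of this form suffices.

\begin{theorem}[Catastrophes for Real-Valued Models]
Let the answers lie in $\mathbb{R}^m$ with the sup norm, and put $K=(9/\delta)^m$. For any task, a model with $\acc(f)>Kp$ has a catastrophic point. If $X$ has a density bounded by $B$, then every model satisfies
\[ \Pr(f\text{ is correct and safe at }X)\le B^{1-\delta}(Kp)^\delta. \]
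\end{theorem}

\begin{proof}
Rescale the answers so that $\eps=1/2$. Put $L=\lceil1/\delta\rceil$ and $q=(L+1)^mp$. An axis-parallel cube of side $L+1$ is covered by $(L+1)^m$ closed balls of radius $1/2$, so it contains $Y$ with probability at most $q$. Also $e^mq\le Kp$, because $L+1\le3/\delta$.
\begin{enumerate}
\item \textbf{Inevitability.} Any two inputs are joined by $L$ steps of length at most $\delta$. If $f$ is safe everywhere, its range thus lies in a cube of side $L/2$. Whenever $f$ is correct, $Y$ lies in the concentric cube of side $L+1$. Hence $\acc(f)\le q\le Kp$.

\item \textbf{Density.} For $k\in\mathbb{Z}^m$, set
\[ S_k=S\cap f^{-1}\bigl(k+[0,L)^m\bigr),\qquad A_k=f^{-1}\bigl(k+[-\tfrac12,L+\tfrac12)^m\bigr). \]
Every input within $\delta$ of a point of $S_k$ lies in $A_k$. The probability $g_k$ that $X\in S_k$ and $f$ is correct is at most $q$ and at most $B\mu(S_k)$. As before, Lemma \ref{lem:cost} gives $g_k\le B^{1-\delta}q^\delta\mu(A_k)$. Each point of $S$ lies in exactly $L^m$ of the sets $S_k$, and each point of $Q$ in exactly $(L+1)^m$ of the sets $A_k$. Summing over $k$ bounds the probability in the theorem by
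\[ B^{1-\delta}q^\delta(1+1/L)^m\le B^{1-\delta}(e^mq)^\delta\le B^{1-\delta}(Kp)^\delta. \qedhere \]
\end{enumerate}
\end{proof}

\section{Quantitative Limits from Piecewise-Linear Networks}
\label{sec:examples}

We now show how far the density statement can be taken. Assume $\delta<1/4$ throughout.

\subsection{Sharpness of the Exponent}

\begin{example}[Threshold Networks]
For $k\le d$, let $f_k(x)\in\{0,1\}^k$ record which of $x_1,\dots,x_k$ exceed $1/2$. Take $X$ uniform and $Y=f_k(X)$. Then $p=2^{-k}$, and $f_k$ is correct and safe with probability $(1-2\delta)^k$. Convexity gives $2^{-4\delta}\le1-2\delta$ on $[0,1/4]$, so this probability is at least $p^{4\delta}$. The exponent in Theorem \ref{thm:main} is therefore optimal up to a factor of $4$.
\end{example}

\subsection{Reconciling the Theorem with Safe Networks}

\begin{example}[Size Does Not Force Density]
The model $f_1$ has accuracy $1$ on its task and catastrophe density only $2\delta$, in every dimension. It equals the indicator of $h(x_1)>0$, where
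\[ h(s)=\operatorname{ReLU}(s)-\frac12+\frac1N\sum_{j=1}^N\operatorname{ReLU}(s-s_j) \]
and $s_1,\dots,s_N\in(1/2,1)$ are distinct. The numbers of neurons and of linear pieces grow with $N$, while the safe volume remains $1-2\delta$. The real-valued network $h(x_1)$ is $2$-Lipschitz, so it is safe everywhere when $\eps\ge2\delta$. Thus usefulness alone does not force a density near $1$. The exponential decay in the number of neurons asserted in \cite[Theorem 3.3]{yao} also fails for this notion of safety.
\end{example}

\begin{example}[Separated Data]
Let $X$ be uniform on the vertices of $Q$ and let $Y=X$, so that $I=d\log2$. Let $f(x)$ be the vertex $v$ if $\|x-v\|<1/4$, and ``unknown'' if there is no such vertex. A ReLU network computes the required scores $1/4-\|x-v\|$ exactly. The model is correct and safe at every data point. Every catastrophic point is within $1/4+\delta$ of a vertex, so
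\[ \rho(f)\le(1/2+2\delta)^d\longrightarrow0. \]
Global density therefore requires an assumption on the inputs, whether it is measured by volume or by the data distribution. Parts (i) and (ii) of Theorem \ref{thm:main} still apply.
\end{example}

\begin{example}[Mutual Information Is Not Enough]
\label{ex:shannon}
Let $f(x)=f_{d-1}(x)$ when $x_d>0.99$, and let $f(x)$ be ``unknown'' otherwise. Take $X$ uniform and $Y=f(X)$. The mutual information is at least $0.01(d-1)\log2$, which is unbounded, yet $\rho(f)\le0.01+\delta$.
\end{example}

\section{Conclusion: Instability from a Volume Budget}

The inevitability of catastrophes comes from the connectedness of the input space. Their density comes from the inequality $\mu(S_y)^{1-\delta}\le\mu(A_y)$, summed over the answers. The bounds depend on the information in the task and on how the inputs are spread, and neither universality nor network size enters them.

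A catastrophe in this sense is a change of output, which need not be an error or a harm: the model $f_k$ is always right. The further claims of \cite{yao} about alignment, verification and interpretability are not consequences of the results proved here.

\end{document}
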